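# Learning rate adaptive Adam optimization methods: a critical dimension and a critical momentum for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed momentum parameters, a fixed batch size and decaying deterministic learning rates, the Adam optimizer can converge to a point which is not critical for the objective. We study when an adaptive, non-negative, scalar learning rate removes this defect. The momentum parameters are assumed to satisfy $\alpha^2<\beta$.

Suppose that the dimension $d$ is at most $1/(1-\beta)$, and discard the steps which increase the loss on a slowly growing test set. Then the gradient of the objective tends to zero along almost every bounded trajectory, for every continuously differentiable loss on a compact data space. Above an explicit dimension, in contrast, there is a smooth convex problem on which no learning rates, even if chosen in hindsight, ever take the objective below its initial value. For batch size one and the default parameters, the two ranges are $d\le1000$ and $d\ge1010$.

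In the first range, if the gradients are Lipschitz and the noise is bounded and non-degenerate, a rule without test data gives Adam the standard rates of stochastic gradient descent. Finally, we consider a quadratic loss, batch size one and data with full support in a cube. We find the exact momentum which is needed for bounded, non-summable, predictable learning rates to achieve almost sure convergence on all such problems.

## 1 Introduction

The Adam optimizer [14] can fail in two ways. If its learning rates do not vanish, the iterates may keep fluctuating [5]. If they vanish along a deterministic schedule, the iterates may settle at a wrong point, because the same gradients enter the numerator and the denominator of the update [4, 6, 17]. The second failure already occurs in dimension one. The usual remedies change the update, increase the batch size, or send the second momentum parameter to one.

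Dereich, Jentzen and Riekert [7] proposed to leave Adam unchanged and to select its learning rate from empirical values of the objective. They report good numerical results. Their convergence theorem for adaptive learning rates, however, concerns a simplified rule, plain stochastic gradient descent (SGD) and the loss $\|\theta-x\|^2$. This raises the question whether any method of this kind can lead Adam to true critical points. A learning rate is one non-negative number, whereas the bias of Adam is a vector. We show that the answer depends on how the dimension compares with the memory length $1/(1-\beta)$.

We first describe the objects in the main result. A *problem* consists of a dimension $d$, a compact metric space $\mathcal X$, i.i.d. $\mathcal X$-valued data $X_{n,j}$, $(n,j)\in\mathbb N\times\mathbb Z$, and a loss $\ell\colon\mathbb R^d\times\mathcal X\to\mathbb R$. We require $\ell$ and its gradient $\nabla\ell$ in the first variable to be jointly continuous. The objective is $f(\theta)=\mathbb E[\ell(\theta,X_{1,1})]$. The *rank* of the problem is
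$$\max_{\theta}\ \dim\operatorname{span}\{\nabla\ell(\theta,x)\colon x\in\mathcal X\},$$
which is at most $\min\{d,\#\mathcal X\}$.

Adam has a batch size $M\in\mathbb N$ and parameters $\beta\in(0,1)$, $\alpha\in[0,\sqrt\beta)$, $\varepsilon>0$. The parameters $\alpha$ and $\beta$ are often called $\beta_1$ and $\beta_2$. Starting from $\Theta_0\in\mathbb R^d$ and $m_0=v_0=0$, Adam computes
$$G_n=\frac1M\sum_{j=1}^M\nabla\ell(\Theta_{n-1},X_{n,j}),\qquad m_n=\alpha m_{n-1}+(1-\alpha)G_n,\qquad v_n=\beta v_{n-1}+(1-\beta)G_n^2,\tag{1}$$
$$U_n=\frac{m_n/(1-\alpha^n)}{\sqrt{v_n/(1-\beta^n)}+\varepsilon},\qquad \Theta_n=\Theta_{n-1}-\gamma_nU_n .\tag{2}$$
Squares, roots and quotients of vectors are taken coordinatewise. The learning rates $\gamma_n\ge0$ are the only quantities that we control.

**Theorem 1.1 (Critical dimension of Adam).** *Let $M\in\mathbb N$, $\beta\in(0,1)$, $\alpha\in[0,\sqrt\beta)$, $\varepsilon>0$, and set*
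$$r_*=\max\Bigl\{\frac1{1-\beta},\ 1+\frac{M\alpha}{1-\alpha}\Bigr\},\qquad \rho=\frac{1-\alpha}{1-\alpha/\sqrt\beta}.$$

*(i) Consider a problem of rank at most $r_*$. Let $(\nu_n)\subseteq(0,\infty)$ be non-increasing, let $(N_n)\subseteq\mathbb N$, assume $\nu_n\to0$, $\sum_n\nu_n=\infty$ and $\sum_n\nu_nN_n^{-1/2}<\infty$, and let*
$$\gamma_n=\begin{cases}\nu_n&\text{if }\ \sum_{j=1}^{N_n}\ell(\Theta_{n-1}-\nu_nU_n,X_{n,-j})\le\sum_{j=1}^{N_n}\ell(\Theta_{n-1},X_{n,-j}),\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
*Then, almost surely on the event $\{\sup_n\|\Theta_n\|<\infty\}$, the sequence $f(\Theta_n)$ converges and $\nabla f(\Theta_n)\to0$. This event has probability one if $f(\theta)\to\infty$ as $\|\theta\|\to\infty$ and $\sup_\theta\mathbb E\|\nabla\ell(\theta,X_{1,1})-\nabla f(\theta)\|^2<\infty$.*

*(ii) Assume that*
$$d\ge2M\qquad\text{and}\qquad\beta+(1-\beta)\bigl(\tfrac dM-1\bigr)^2>\rho^2(d-1),\tag{4}$$
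*or that $M=1$, $\alpha=\beta$ and $d>\max\{2,1/(1-\beta)\}$. Then there exist $c>0$ and a problem in dimension $d$ with $d$ data points, with smooth, convex and Lipschitz losses, and with objective $f(\theta)=\sum_i\sqrt{1+\theta_i^2}$, such that the following holds. If $\Theta_0=(1,\dots,1)$, then for every realization of the data, every sequence $(\gamma_n)\subseteq[0,\infty)$ and every $n$,*
$$f(\Theta_n)\ge f(\Theta_0)+c\sum_{k=1}^n\gamma_k\qquad\text{and}\qquad\|\nabla f(\Theta_n)\|\ge2^{-1/2}.$$

Item (i) is proved in Subsection 4.1 and item (ii) in Section 5.

The rule (3) uses the test loss comparison of [7, Theorem 1.1], but applies its outcome to the current step. The moments (1) are updated also when a step is discarded. An admissible choice is $\nu_n=1/n$ and $N_n=\lceil\log^3(n+1)\rceil$. Item (i) needs neither convexity nor a symmetry or non-degeneracy property of the noise.

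For $M=1$, condition (4) holds whenever $d\ge1+\rho^2/(1-\beta)$. The two items then compare as follows.

| Parameters ($M=1$) | (i) covers every problem | (ii) gives a counterexample |
|---|---|---|
| $\alpha=0.9$, $\beta=0.999$ (default) | $d\le1000$ | $d\ge1010$ |
| $\alpha=0$ (RMSprop), $\beta\ge\frac12$ | $d\le\frac1{1-\beta}$ | $d>\frac1{1-\beta}$ |
| $\alpha=\beta\ge\frac12$ | $d\le\frac1{1-\beta}$ | $d>\frac1{1-\beta}$ |
| $\alpha$ fixed, $\beta\to1$ | $d\le\frac1{1-\beta}$ | $d\ge\frac1{1-\beta}+O(1)$ |

The main step towards item (i) is topological. By a fixed point argument we find finitely many data histories which produce exactly the same denominator in (2) and whose numerators average to a positive multiple of the true gradient. One of these histories must give a descent direction.

We prove two further results.

- **Rates (Theorem 4.2).** Let $d\le r_*$, let $f$ be bounded below, let the gradients be Lipschitz, and let the noise be bounded and uniformly non-degenerate. Then a rule which uses no test data attains the SGD rate $T^{-1/2}$ for the mean squared gradient norm (cf. [8]). Under the Polyak–Łojasiewicz inequality it attains the rate $1/n$ for the expected excess loss.
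- **Predictable learning rates (Theorem 6.2).** Like a line search, the preceding rules look at the current direction. The theory in [7] requires $\gamma_n$ to be fixed before the $n$-th batch is drawn. Consider its quadratic model with $M=1$ and data of full support in a cube. Bounded, non-summable, predictable learning rates can make Adam converge almost surely to the minimizer on all these problems if and only if $\alpha\ge\alpha_*(\beta)$. The threshold is explicit, and $\alpha_*(\beta)\sim(1-\beta)/8$ as $\beta\to1$.

These results describe what learning rate adaptation can achieve in principle. Our constants come from compactness arguments and may be very large. For $M>1$ a gap remains between $r_*$ and the dimension in (4), which is about $\rho^2M^2/(1-\beta)$. We do not analyze the particular search algorithm which is implemented in [7].

We turn to the literature. Counterexamples for Adam with prescribed learning rates can be found in [11, 17, 21], and the displaced limit is studied in [4, 6]. The closest precursor of item (ii) known to us is due to Karimireddy et al. [13]. They show that signSGD, the memoryless case $\alpha=\beta=\varepsilon=0$, can fail for all step sizes in dimension two. Our example uses rare large gradients, as in [17]. It also uses the observation that Adam can shift the mean of the coordinates even if the coordinates of every gradient sum to zero; see [18].

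Positive results for Adam-type methods modify the update [15, 17, 20], increase the batch size [22], tie $\beta$ to the horizon [3], or give convergence to a neighbourhood of the critical set [23]. Accepting steps on the basis of function estimates is standard in direct search and stochastic line search [10, 16]; see also [19] for SGD. The analyses in [10, 16] assume that descent directions occur with sufficient probability. Our contribution is to determine when Adam supplies such directions. We know of no earlier result which removes the bias of Adam through the scalar learning rate alone.

Section 2 specifies the algorithms and records two elementary estimates. Section 3 constructs descent directions, and Section 4 derives convergence and rates from them. Section 5 contains the counterexample. Section 6 treats predictable learning rates.

## 2 Algorithmic descriptions

In this section we fix the notation, define two more learning rate rules, and establish two properties of $U_n$ which hold for all learning rates.

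### 2.1 Adam with adaptive learning rates

**Framework 2.1 (Standing assumptions).** We consider a problem and the recursions (1)–(2), with deterministic $\Theta_0$ and with parameters as in Theorem 1.1. We write $\mathcal F_n=\sigma(X_{k,j}\colon k\le n,\ j\in\mathbb Z)$ and $t_+=\max\{t,0\}$. Learning rates are *predictable* if each $\gamma_n$ is $\mathcal F_{n-1}$-measurable. For $0\le k<n$ we use the probability weights
$$\alpha_{n,k}=\frac{(1-\alpha)\alpha^k}{1-\alpha^n}\le\alpha^k,\qquad(1-\beta)\beta^k\le\beta_{n,k}=\frac{(1-\beta)\beta^k}{1-\beta^n}\le\beta^k,$$
where $0^0=1$. Thus $U_n=\hat m_n/(\sqrt{\hat v_n}+\varepsilon)$ with $\hat m_n=\sum_k\alpha_{n,k}G_{n-k}$ and $\hat v_n=\sum_k\beta_{n,k}G_{n-k}^2$.

The first additional rule replaces the test loss by a slow average of the gradients which Adam computes anyway. Given $A>0$ and $(\nu_n)\subseteq(0,1/A]$, let
$$D_1=G_1,\qquad D_{n+1}=(1-A\nu_n)D_n+A\nu_nG_{n+1},\qquad\gamma_n=\nu_n\langle D_n,U_n\rangle_+ .\tag{5}$$

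The second rule is predictable. It is meant for $M=1$ and $\ell(\theta,x)=\frac12\|\theta-x\|^2$. Write $X_n=X_{n,1}$ and $\bar X_n=\frac1n\sum_{k\le n}X_k$. Let $u_n(x)$ be the value which $U_n$ takes if $X_n=x$, so that the function $u_n$ is known at time $n-1$. Let $\gamma_1=1$ and, for $n\ge2$,
$$\hat u_n=\frac1{n-1}\sum_{k<n}u_n(X_k),\qquad\gamma_n=\begin{cases}n^{-3/4}&\text{if }\langle\Theta_{n-1}-\bar X_{n-1},\hat u_n\rangle>0,\\ n^{-1}&\text{otherwise.}\end{cases}\tag{6}$$

### 2.2 Elementary properties of the Adam directions

**Lemma 2.2 (A priori bound).** *For all $n$ we have $\|U_n\|\le B$, where $B^2=d/\bigl((1-\beta)(1-\alpha^2/\beta)\bigr)$.*

*Proof of Lemma 2.2.* By the Cauchy–Schwarz inequality, $\hat m_{n,i}^2\le\hat v_{n,i}\sum_k\alpha_{n,k}^2/\beta_{n,k}\le\hat v_{n,i}B^2/d$. ∎

A *history* is a bounded sequence $y=(y_k)_{k\ge0}$ in $\mathbb R^d$, where $y_k$ stands for the gradient seen $k$ steps ago. Its Adam direction is
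$$\Psi(y)=\frac{(1-\alpha)\sum_{k\ge0}\alpha^ky_k}{\sqrt{(1-\beta)\sum_{k\ge0}\beta^ky_k^2}+\varepsilon}.$$

**Lemma 2.3 (Finite windows suffice).** *Let $y$ be a history and let $R,\delta>0$. Then there exist $K\in\mathbb N$ and $\eta>0$ with the following property. If $n\ge0$, $\|m_n\|\le R$, $\|v_n\|\le R$, and $\|G_{n+K-k}-y_k\|\le2\eta$ for $0\le k<K$, then $\|U_{n+K}-\Psi(y)\|\le\delta$.*

*Proof of Lemma 2.3.* The vector $m_{n+K}$ differs from $(1-\alpha)\sum_k\alpha^ky_k$ by $O(\eta+\alpha^K)$. For $\eta\le1$, the vector $v_{n+K}$ differs from $(1-\beta)\sum_k\beta^ky_k^2$ by $O(\eta+\beta^K)$. The constants depend only on $R$ and $\sup_k\|y_k\|$. The numbers $1-\alpha^{n+K}$ and $1-\beta^{n+K}$ tend to one as $K\to\infty$, uniformly in $n$. The claim follows from the continuity of $(m,v)\mapsto m/(\sqrt v+\varepsilon)$. ∎

## 3 Existence of descent directions for Adam

The aim of this section is Proposition 3.3. It shows that, up to rank $r_*$, every non-critical point admits a history for which Adam moves downhill. We denote the probability simplex in $\mathbb R^r$ by $\Sigma_r$ and the standard basis vectors by $\mathbf e_1,\mathbf e_2,\dots$.

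### 3.1 Expansions in the simplex

For $M=1$ the next lemma is the known fact that a Sierpiński simplex with sufficiently large overlaps has no holes (cf. [2]).

**Lemma 3.1 (Expansions).** *Let $r,M\in\mathbb N$ and $\lambda\in(0,1)$ satisfy $r\le1+M\lambda/(1-\lambda)$. Then every $q\in\Sigma_r$ can be written as $q=(1-\lambda)\sum_{k\ge0}\lambda^k\kappa_k$ with $\kappa_k\in\Sigma_r\cap M^{-1}\mathbb Z^r$.*

*Proof of Lemma 3.1.* The integer $\sum_l\lfloor Mq_l/(1-\lambda)\rfloor$ is strictly larger than $M/(1-\lambda)-r\ge M-1$. Hence there is $\kappa_0\in\Sigma_r\cap M^{-1}\mathbb Z^r$ with $(1-\lambda)\kappa_0\le q$ coordinatewise. Thus $q=(1-\lambda)\kappa_0+\lambda q'$ for some $q'\in\Sigma_r$. We repeat the argument with $q'$, and so on. After $k$ steps the remainder lies in $\lambda^k\Sigma_r$, so it tends to zero. ∎

### 3.2 Histories with a common second moment

For $\omega\in\{1,\dots,r\}^{\mathbb N_0}$ and $\lambda\in[0,1)$ let
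$$\pi_\lambda(\omega)=(1-\lambda)\sum_{k\ge0}\lambda^k\mathbf e_{\omega_k}\in\Sigma_r.$$
If $\omega$ lists past data points, then $\pi_\alpha(\omega)$ and $\pi_\beta(\omega)$ contain their weights in the first and in the second moment of Adam.

We use Kakutani's theorem [12]: a set-valued map from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point. The proof below is a set-valued form of the classical argument that a continuous self-map of a simplex which preserves every face is onto.

**Proposition 3.2 (Prescribed first moments with a common second moment).** *Let $r\le1/(1-\beta)$ and $p\in\Sigma_r$. Then there exists $q\in\Sigma_r$ such that $p$ belongs to*
$$W(q)=\operatorname{conv}\{\pi_\alpha(\omega)\colon\pi_\beta(\omega)=q\}.$$

*Proof of Proposition 3.2.* The map $W$ has convex values and three further properties.

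First, $W(q)$ is non-empty, by Lemma 3.1 with $M=1$ and $\lambda=\beta$.

Second, $W$ has a closed graph. Indeed, by Carathéodory's theorem each point of $W(q)$ is a convex combination of $r$ points $\pi_\alpha(\omega)$ with $\pi_\beta(\omega)=q$. The sequence space is compact in the product topology, and $\pi_\alpha$ and $\pi_\beta$ are continuous. So such representations pass to limits along subsequences.

Third, if $w\in W(q)$ and $q_l=0$, then $w_l=0$. The reason is that $\beta>0$, so the symbol $l$ occurs in no $\omega$ with $\pi_\beta(\omega)=q$.

For $w\in\Sigma_r$ let $F(w)$ be the set of maximizers of $q\mapsto\langle q,p-w\rangle$ over $\Sigma_r$. The map $F$ also has a closed graph and non-empty convex values. Kakutani's theorem, applied to $(q,w)\mapsto F(w)\times W(q)$, gives $q$ and $w$ with $q\in F(w)$ and $w\in W(q)$.

Suppose that $w\ne p$. Then $\max_l(p_l-w_l)>0$. Let $J$ be the set of indices which attain this maximum. The vector $q$ vanishes outside $J$, and by the third property so does $w$. This gives the contradiction
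$$1\ge\sum_{l\in J}p_l>\sum_{l\in J}w_l=1.$$
Hence $p=w\in W(q)$. ∎

### 3.3 Descent directions

For a probability measure $\mu$ on $\mathbb R^d$, let $\mu_M$ be the law of the mean of $M$ independent samples from $\mu$. Its support contains every mean of $M$ points of $\operatorname{supp}\mu$. In particular it contains $\operatorname{supp}\mu$.

**Proposition 3.3 (Descent histories).** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ whose support spans a subspace of dimension at most $r_*$. Let $g\ne0$ belong to the convex hull of $\operatorname{supp}\mu$. Then there is a history $y$ with values in $\operatorname{supp}\mu_M$ such that $\langle g,\Psi(y)\rangle>0$.*

*Proof of Proposition 3.3.* By Carathéodory's theorem for cones, $g$ is a positive combination of linearly independent points $z_1,\dots,z_r\in\operatorname{supp}\mu$. Thus $r\le r_*$, and there are $t>0$ and $p\in\Sigma_r$ with $\sum_lp_lz_l=tg$.

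Assume first that $r\le1/(1-\beta)$. Proposition 3.2 gives $q\in\Sigma_r$, finitely many sequences $\omega^j$ with $\pi_\beta(\omega^j)=q$, and convex weights $s_j$ with $\sum_js_j\pi_\alpha(\omega^j)=p$. All the histories $y^j=(z_{\omega^j_k})_{k\ge0}$ have the same second moment $v=\sum_lq_lz_l^2$. Therefore
$$\sum_js_j\langle g,\Psi(y^j)\rangle=\Bigl\langle g,\frac{tg}{\sqrt v+\varepsilon}\Bigr\rangle>0,$$
and one of the $y^j$ has the required property.

Otherwise $1<r\le1+M\alpha/(1-\alpha)$, so $\alpha>0$. We expand $p$ by Lemma 3.1 with $\lambda=\alpha$ and put $y_k=\sum_l\kappa_{k,l}z_l\in\operatorname{supp}\mu_M$. The numerator of $\Psi(y)$ is then $tg$, and again $\langle g,\Psi(y)\rangle>0$. ∎

## 4 Convergence analysis of Adam with adaptive learning rates

By Lemma 2.3, the data imitate a descent history with positive probability within a bounded number of steps. We now show that a rule which rejects most of the other steps turns this into convergence.

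### 4.1 Almost sure convergence for general losses

*Proof of Theorem 1.1(i).* **Step 1: the available decrease is summable.** Let
$$\Delta_n=f(\Theta_{n-1})-f(\Theta_{n-1}-\nu_nU_n),$$
and let $\Delta_n+\zeta_n$ be the corresponding difference of the averaged test losses. The step is accepted exactly if $\Delta_n+\zeta_n\ge0$. This decision can differ from the one based on $\Delta_n\ge0$ only if $|\Delta_n|\le|\zeta_n|$. Hence
$$f(\Theta_{n-1})-f(\Theta_n)\ge(\Delta_n)_+-|\zeta_n|.\tag{7}$$

The test data are independent of $\mathcal F_{n-1}$ and of the training batch. Suppose that $S^2$ bounds $\mathbb E\|\nabla\ell(\theta,X_{1,1})-\nabla f(\theta)\|^2$ on the segment of the proposed step. Integrating the gradient along this segment and using Lemma 2.2, we see that the conditional mean of $|\zeta_n|$ is at most $SB\nu_nN_n^{-1/2}$.

If one $S$ works on all of $\mathbb R^d$, then $\sum_n|\zeta_n|<\infty$ almost surely, and (7) gives $\sup_nf(\Theta_n)<\infty$. This proves the last assertion of item (i).

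In general, fix $R\ge\|\Theta_0\|$ and let $\tau=\inf\{n\colon\|\Theta_n\|>R+1\}$. For $n\le\tau$ the proposed step lies in the ball of radius $R+1+B\nu_1$, on which $f$ and $\nabla\ell$ are bounded. Summing (7) yields
$$\mathbb E\sum_{n\le\tau}\bigl((\Delta_n)_++|\zeta_n|\bigr)<\infty.\tag{8}$$
On $\{\tau=\infty\}$ the sequence $f(\Theta_n)-\sum_{k\le n}|\zeta_k|$ is non-increasing and almost surely bounded below. So $f(\Theta_n)$ converges almost surely on this event.

**Step 2: little time is spent near a non-critical point.** Fix $\theta$ with $g=\nabla f(\theta)\ne0$, and let $\mu$ be the law of $\nabla\ell(\theta,X_{1,1})$. Its mean $g$ lies in the convex hull of its compact support. Proposition 3.3 gives a history $y$ in $\operatorname{supp}\mu_M$ with $3c:=\langle g,\Psi(y)\rangle>0$.

As long as the iterates stay in the ball of radius $R$, the moments $m_n$ and $v_n$ are bounded by a constant. Let $K$ and $\eta$ be given by Lemma 2.3 for this bound and the tolerance $c/\|g\|$. By uniform continuity there is $\delta>0$ such that
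$$\sup_x\|\nabla\ell(\theta',x)-\nabla\ell(\theta,x)\|\le\min\{\eta,c/B\}\qquad\text{whenever }\|\theta'-\theta\|\le3\delta.$$

Let $I_n$ be the indicator of the event that $\|\Theta_n-\theta\|<2\delta$ and $\max_{k\le n}\|\Theta_k\|\le R$. Let $n$ be so large that $KB\nu_n\le\min\{\delta,1\}$. If $I_n=1$, then the next $K$ proposed steps stay within $3\delta$ of $\theta$, and $n+K\le\tau$.

Consider the event that, for every $k<K$, the batch gradient of step $n+K-k$, evaluated at $\theta$, is within $\eta$ of $y_k$. This event is independent of $\mathcal F_n$ and has a probability $p>0$ which does not depend on $n$. If it occurs and $I_n=1$, then Lemma 2.3 gives $\langle g,U_{n+K}\rangle\ge2c$. The choice of $\delta$ then gives $\Delta_{n+K}\ge c\nu_{n+K}$.

Together with (8), this shows that $\sum_n\nu_{n+K}\mathbb E[I_n]<\infty$. Since $\sum_n(\nu_{n+1}-\nu_{n+K})\le K\nu_1$, we obtain
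$$\sum_n\nu_{n+1}I_n<\infty\qquad\text{almost surely.}\tag{9}$$

**Step 3: all limit points are critical.** Suppose that $\sup_n\|\Theta_n\|\le R$ and that $\|\Theta_n-\theta\|<\delta$ infinitely often. If eventually $I_n=1$, then the series in (9) diverges, because $\sum_n\nu_n=\infty$. Otherwise the iterates pass infinitely often from distance less than $\delta$ to distance at least $2\delta$ from $\theta$. Each such passage contributes at least $\delta/B$ to the series, which again diverges. So this situation has probability zero.

Countably many of these open $\delta$-balls cover the set $\{\nabla f\ne0\}$. Hence, almost surely on $\{\sup_n\|\Theta_n\|\le R\}$, every limit point of $(\Theta_n)$ is critical, and therefore $\nabla f(\Theta_n)\to0$. Letting $R$ tend to infinity through the integers finishes the proof. ∎

### 4.2 Uniform lower bounds for the probability of descent

For rates we need a version of Proposition 3.3 which does not deteriorate near critical points. Non-degenerate noise provides one.

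**Lemma 4.1 (Uniform descent).** *Let $d\le r_*$ and $R,\sigma>0$. Then there exist $K\in\mathbb N$ and $\eta_0,c,p>0$ with the following property. Let $\mu$ be a probability measure on the closed ball of radius $R$, with mean $g$ and covariance at least $\sigma^2I$. Then there is a Borel set $\mathcal A\subseteq(\mathbb R^d)^K$ with $\mu_M^{\otimes K}(\mathcal A)\ge p$ such that*
$$\langle g,U_{n+K}\rangle\ge c\|g\|$$
*whenever $\|m_j\|,\|v_j\|\le R$ for $n\le j\le n+K$ and there is $(a_1,\dots,a_K)\in\mathcal A$ with $\max_j\|G_{n+j}-a_j\|\le\eta_0$.*

*Proof of Lemma 4.1.* Consider the pairs $(\mu,\xi)$ in which $\mu$ is as in the statement and $\xi$ is a unit vector with $g=\|g\|\xi$. With the weak topology on measures, they form a compact set.

Fix such a pair. The mean $g$ is an interior point of the convex hull of $\operatorname{supp}\mu$, since otherwise $\mu$ would be concentrated on a supporting hyperplane. So this hull contains a positive multiple of $\xi$. Proposition 3.3 gives a history $y$ in $\operatorname{supp}\mu_M$ with $3c':=\langle\xi,\Psi(y)\rangle>0$. Let $K'$ and $\eta'$ be given by Lemma 2.3 for $R$ and the tolerance $c'$.

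The number $\prod_{k<K'}\mu_M\{z\colon\|z-y_k\|<\eta'\}$ is positive, and it is lower semicontinuous as a function of $\mu$. Hence on a neighbourhood of the pair this number is at least some $p'>0$, and $\langle\xi,\Psi(y)\rangle\ge2c'$.

Finitely many such neighbourhoods cover the compact set. Let $K$ be the largest of the corresponding $K'$, and let $\eta_0,c,p$ be the smallest of the $\eta',c',p'$. Given $\mu$, choose $\xi$ and a neighbourhood containing $(\mu,\xi)$. Define $\mathcal A$ by the conditions $\|a_{K-k}-y_k\|<\eta'$ for $k<K'$. Lemma 2.3, applied at time $n+K-K'$, gives the claim. ∎

### 4.3 Convergence rates without test data

The Lyapunov function in the next proof is the usual one for methods with averaged gradients (cf. [9]). Lemma 4.1 converts its dissipation into a bound for the gradient.

**Theorem 4.2 (SGD rates for Adam).** *Let $d\le r_*$, let $f_*=\inf f>-\infty$, and let $L,S,\sigma>0$. Assume for all $\theta$ and $x$ that $\nabla\ell(\cdot,x)$ is $L$-Lipschitz, that $\|\nabla\ell(\theta,x)-\nabla f(\theta)\|\le S$, and that $\nabla\ell(\theta,X_{1,1})$ has covariance at least $\sigma^2I$. Then there exist $A,\bar\nu,C>0$ such that the rule (5) has the following properties.*

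*(i) If $T\in\mathbb N$ and $\nu_n=\bar\nu T^{-1/2}$ for all $n$, then*
$$\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla f(\Theta_n)\|^2\le\frac{C\,(1+f(\Theta_0)-f_*)}{\sqrt T}.$$

*(ii) Assume in addition that $\|\nabla f\|^2\ge\lambda(f-f_*)$ for some $\lambda>0$. If $s$ is sufficiently large and $\nu_n=\min\{\bar\nu,s/n\}$, then $\sup_nn\,\mathbb E[f(\Theta_n)-f_*]<\infty$.*

*Proof of Theorem 4.2.* Write
$$g_n=\nabla f(\Theta_{n-1}),\qquad z_n=D_n-g_n,\qquad t_n=\langle D_n,U_n\rangle_+,\qquad h_n=\|g_n\|+2S.$$
Let $\kappa=2LB^2$ and $A=\max\{4\kappa,\,8L^2B^2,\,B^2+1\}$. We consider a non-increasing sequence $\nu_n\le\bar\nu\le1/A$ and decrease $\bar\nu$ finitely many times. By (5),
$$z_{n+1}=(1-A\nu_n)(z_n+g_n-g_{n+1})+A\nu_n(G_{n+1}-g_{n+1}).\tag{10}$$

**Step 1: pathwise bounds.** We claim that $\|z_n\|\le h_n$ for all $n$. This holds for $n=1$. If it holds for some $n$, then $\|D_n\|\le2h_n$, and so
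$$\|\Theta_n-\Theta_{n-1}\|\le2B^2\nu_nh_n,\qquad\|g_{n+1}-g_n\|\le\kappa\nu_nh_n.\tag{11}$$
Since $S\le h_n/2$, equation (10) gives
$$\|z_{n+1}\|\le(1-A\nu_n/2+\kappa\nu_n)h_n\le(1-\kappa\nu_n)h_n\le h_{n+1}.$$
This proves the claim, and (11) holds for all $n$. In particular, each of the random variables below is bounded.

Let $\phi_k=(1-\kappa\bar\nu)^{-k}-1$. Iterating (11) backwards gives $\|G_{n-k}-g_n\|\le S+\phi_kh_n$. By the triangle inequality and Minkowski's inequality,
$$|\hat m_{n,i}-g_{n,i}|\le S+\chi h_n,\qquad\bigl|\sqrt{\hat v_{n,i}}-|g_{n,i}|\bigr|\le S+\chi h_n,\tag{12}$$
where $\chi=\sum_k\alpha^k\phi_k+(\sum_k\beta^k\phi_k^2)^{1/2}$. As $\chi\to0$ for $\bar\nu\to0$, we may assume that $3d(B+1)\chi\le1/8$.

**Step 2: descent within a window.** We show that there are $K\in\mathbb N$ and $c>0$ with
$$\sum_{j=0}^{K-1}\mathbb E\bigl[\langle g_n,U_{n+j}\rangle_+^2\,\big|\,\mathcal F_{n-1}\bigr]\ge c\|g_n\|^2.\tag{13}$$

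Put $\delta=S+\varepsilon+\chi h_n$. If $|g_{n,i}|\ge3\delta$, then (12) gives $g_{n,i}U_{n,i}\ge|g_{n,i}|/2$. For the other coordinates we have $g_{n,i}U_{n,i}\ge|g_{n,i}|/2-3(B+1)\delta$. Thus
$$\langle g_n,U_n\rangle\ge\|g_n\|/2-3d(B+1)\delta.$$
The right side is at least $\|g_n\|/4$ once $\|g_n\|$ exceeds a constant $R_0$ which does not depend on $\bar\nu$. This gives (13) for such $g_n$.

Now let $\|g_n\|\le R_0$. Whatever $K$ is, for small $\bar\nu$ we have $h_j\le2(R_0+2S)$ for all $j\ge1$ with $n-1\le j<n+K$. By (12), the moments at these times are bounded by a constant $R\ge R_0+S$ which does not depend on $K$. We take $K$ and $\eta_0$ from Lemma 4.1 for this $R$.

After a further decrease of $\bar\nu$, (11) shows that each of $G_n,\dots,G_{n+K-1}$ is within $\eta_0$ of the gradient of the same batch at $\Theta_{n-1}$. Given $\mathcal F_{n-1}$, the latter gradients are independent with law $\mu_M$, where $\mu$ is the law of a single stochastic gradient at $\Theta_{n-1}$. Lemma 4.1 now gives (13).

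**Step 3: the Lyapunov inequality.** We have
$$t_n\langle g_n,U_n\rangle=t_n^2-t_n\langle z_n,U_n\rangle\ge\tfrac12t_n^2-\tfrac12B^2\|z_n\|^2.$$
Since $\nabla f$ is $L$-Lipschitz and $LB^2\bar\nu\le1/2$, it follows that
$$f(\Theta_n)\le f(\Theta_{n-1})-\tfrac14\nu_nt_n^2+\tfrac12B^2\nu_n\|z_n\|^2.$$
The last term in (10) is centred given $\mathcal F_n$, and $\|g_{n+1}-g_n\|\le LB\nu_nt_n$. By the convexity of the squared norm,
$$\mathbb E[\|z_{n+1}\|^2\mid\mathcal F_n]\le(1-A\nu_n)\|z_n\|^2+A^{-1}L^2B^2\nu_nt_n^2+A^2S^2\nu_n^2.$$
Let $V_n=\mathbb E[f(\Theta_{n-1})-f_*+\|z_n\|^2]$ and $Q_n=\mathbb E[t_n^2+\|z_n\|^2]$. Adding the last two inequalities yields
$$V_{n+1}\le V_n-\tfrac18\nu_nQ_n+A^2S^2\nu_n^2.\tag{14}$$

For $j<K$ we also have
$$\langle g_n,U_{n+j}\rangle_+\le t_{n+j}+B\|z_{n+j}\|+LB^2\bar\nu\sum_{i<j}t_{n+i}.$$
Inserting this into (13) gives a constant $C_1$ with
$$\mathbb E\|g_n\|^2\le C_1\sum_{j<K}Q_{n+j}.\tag{15}$$

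**Step 4: the rates.** For item (i), we sum (14) over $n\le T+K$ and use (15) and $V_1\le f(\Theta_0)-f_*+S^2$.

Under the assumption of item (ii), (15) shows that $V_n$ is at most a constant multiple of $\sum_{j<K}Q_{n+j}$. So (14) gives
$$V_{n+K}\le(1-c_2\nu_{n+K})V_n+C_2\nu_n^2$$
with constants which do not depend on $s$. If $c_2s\ge2K$, then for all large $n$
$$V_{n+K}\le\frac{n-K}{n+K}V_n+\frac{C_2s^2}{n^2}.$$
Induction shows that $V_n\le C_3/n$ for a sufficiently large $C_3$. ∎

## 5 Non-convergence of Adam for all learning rates

This section proves Theorem 1.1(ii). Write $\mathbf 1=(1,\dots,1)$, and let $\mathcal Y$ be the set of all means of $M$ vectors from $\{d\mathbf e_x-\mathbf 1\colon x=1,\dots,d\}$. The coordinates of each vector in $\mathcal Y$ sum to zero. In high dimension, however, a single recent positive entry pushes the second moment of its coordinate above the average. Adam then gives the positive entries too little weight, for every order of the data.

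**Lemma 5.1 (All directions lie in a half-space).** *Under the assumptions of Theorem 1.1(ii) there exist $\Lambda,c>0$ with the following property. If $n\in\mathbb N$, $Y_1,\dots,Y_n\in\mathcal Y$, and $\|G_k-\Lambda Y_k\|_\infty\le2$ for all $k\le n$, then $\langle\mathbf 1,U_n\rangle\le-c$.*

*Proof of Lemma 5.1.* Let $w_i=\sum_k\alpha_{n,k}Y_{n-k,i}$ and $s_i=(\sum_k\beta_{n,k}Y_{n-k,i}^2)^{1/2}$. Every entry of a vector in $\mathcal Y$ either equals $-1$ or lies in $[d/M-1,d-1]$. Since $d\ge2M$, we have $s_i\ge1$ and $|w_i|\le d$.

Moreover, $|\hat m_{n,i}-\Lambda w_i|\le2$ and $|\sqrt{\hat v_{n,i}}-\Lambda s_i|\le2$. Hence $U_{n,i}-w_i/s_i\to0$ as $\Lambda\to\infty$, uniformly in $n$ and in the gradients. It therefore suffices to bound $\sum_iw_i/s_i$ by a negative constant.

Assume (4), and put $\kappa=\beta+(1-\beta)(d/M-1)^2$. By convexity, $\|Y\|^2\le d(d-1)$ for $Y\in\mathcal Y$. So $\frac1d\sum_is_i^2\le d-1$, and Jensen's inequality gives
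$$\sum_i\frac1{s_i}\ge\frac d{\sqrt{d-1}}.\tag{16}$$

If $Y_{n-k,i}\ne-1$, then
$$s_i^2\ge1+(1-\beta)\beta^k\bigl((d/M-1)^2-1\bigr)\ge\beta^k\kappa.$$
For each $k$, the numbers $Y_{n-k,i}+1$ are non-negative and sum to $d$. Therefore
$$\sum_i\frac{w_i+1}{s_i}=\sum_{k<n}\alpha_{n,k}\sum_i\frac{Y_{n-k,i}+1}{s_i}\le\frac d{\sqrt\kappa}\sum_{k<n}\alpha_{n,k}\beta^{-k/2}\le\frac{d\rho}{\sqrt\kappa}.\tag{17}$$
The last step holds because $\beta^{-k/2}$ increases in $k$, so its truncated average is at most $(1-\alpha)\sum_{k\ge0}\alpha^k\beta^{-k/2}=\rho$. Subtracting (16) from (17) gives the upper bound $d\bigl(\rho\kappa^{-1/2}-(d-1)^{-1/2}\bigr)$, which is negative by (4).

Now assume that $M=1$, $\alpha=\beta$ and $d>\max\{2,1/(1-\beta)\}$. Let $q_i$ be the total weight $\beta_{n,k}$ of those $k$ for which $Y_{n-k}=d\mathbf e_i-\mathbf 1$. Then $w_i=dq_i-1$ and $s_i^2=1+d(d-2)q_i$. Hence
$$\sum_i\frac{w_i}{s_i}=\frac1{d-2}\sum_i\Bigl(s_i-\frac{d-1}{s_i}\Bigr).$$
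This is a symmetric and strictly concave function of $q\in\Sigma_d$. Its unique maximum is attained at the uniform vector and equals zero. But $\max_iq_i\ge\beta_{n,0}\ge1-\beta>1/d$. So $q$ lies in a fixed compact set which excludes the uniform vector, and the sum is bounded by a negative constant. ∎

*Proof of Theorem 1.1(ii).* Take $\Lambda$ and $c$ from Lemma 5.1. Let the data be uniformly distributed on $\mathcal X=\{1,\dots,d\}$, and let
$$\ell(\theta,x)=\sum_{i=1}^d\sqrt{1+\theta_i^2}+\Lambda\langle\theta,d\mathbf e_x-\mathbf 1\rangle.$$
The linear term has mean zero, so $f$ is as stated. We have $G_n=\nabla f(\Theta_{n-1})+\Lambda Y_n$ with $Y_n\in\mathcal Y$, and $\|\nabla f\|_\infty\le1$ everywhere. Lemma 5.1 thus applies along every trajectory and gives
$$\langle\mathbf 1,\Theta_n-\Theta_0\rangle\ge c\sum_{k\le n}\gamma_k.$$
Since $f$ is convex and $\nabla f(\mathbf 1)=2^{-1/2}\mathbf 1$, we obtain $f(\Theta_n)\ge f(\Theta_0)+2^{-1/2}c\sum_{k\le n}\gamma_k$. Finally, some coordinate of $\Theta_n$ is at least one, so $\|\nabla f(\Theta_n)\|\ge2^{-1/2}$. ∎

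**Remark 5.2 (Non-degenerate noise does not help).** Add to the loss the term $\langle\theta,x'\rangle$, where $x'$ is independent and uniformly distributed on $[-1,1]^d$. Lemma 5.1 still applies. The resulting problem satisfies all hypotheses of Theorem 4.2(i) except for the bound on $d$.

## 6 Analysis of Adam with predictable learning rates

We now consider the quadratic model of [7], in any dimension. The data may come close to every corner of a cube, which rules out the obstruction of Section 5. A predictable learning rate, however, must act before the new gradient is known. It can exploit only what the stored moments reveal about the next direction. The relevant threshold is
$$\alpha_*(\beta)=\max_{s\in[0,1]}\frac{s\bigl(1-\sqrt{\beta+(1-\beta)s^2}\bigr)}{1+s}=\max_{s\in[0,1]}\frac{(1-\beta)\,s(1-s)}{1+\sqrt{\beta+(1-\beta)s^2}}.$$
The second expression shows that $\frac18(1-\beta)\le\alpha_*(\beta)\le(3-2\sqrt2)(1-\beta)$, and that $\alpha_*(\beta)\sim\frac18(1-\beta)$ as $\beta\to1$.

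### 6.1 The sign of the expected next direction

For $m,y\in\mathbb R$ and $v\ge0$ let
$$\mathcal U(m,v,y)=\frac{\alpha m+(1-\alpha)y}{\sqrt{\beta v+(1-\beta)y^2}+\varepsilon}.$$

**Lemma 6.1 (Sign dichotomy).** *(i) Let $\alpha\ge\alpha_*(\beta)$ and $w>0$. Let $Y\le w$ be a bounded random variable with $\mathbb E[Y]\ge0$ and $\mathbb P(Y<w)>0$. Then $\mathbb E[\mathcal U(w,w^2,Y)]>0$.*

*(ii) Let $\alpha<\alpha_*(\beta)$. Then there exist $\Lambda,c>0$, $s\in(0,1)$, and a centred random variable $Y$ with support $[-s\Lambda,\Lambda]$ such that $\mathbb E[\mathcal U(m,v,Y)]\le-c$ for all $|m|\le\Lambda$ and $0\le v\le\Lambda^2$.*

*Proof of Lemma 6.1.* For item (i) we claim that every $x\le1$ satisfies
$$\alpha+(1-\alpha)x\ge x\qquad\text{and}\qquad\alpha+(1-\alpha)x\ge x\sqrt{\beta+(1-\beta)x^2}.$$
The first inequality is clear, and it is strict for $x<1$ because $\alpha>0$. It implies the second one for $x\in[0,1]$ and for $x\le-1$. For $x=-s\in[-1,0]$ the second inequality reads
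$$\alpha(1+s)\ge s\bigl(1-\sqrt{\beta+(1-\beta)s^2}\bigr),$$
which holds because $\alpha\ge\alpha_*(\beta)$.

Take $x=y/w$, multiply the two inequalities by $\varepsilon w$ and $w^2$, respectively, and add them. This gives $\mathcal U(w,w^2,y)\ge y/(w+\varepsilon)$ for $y\le w$, with strict inequality for $y<w$. Taking expectations proves item (i).

For item (ii), choose $s\in(0,1)$ with
$$\delta:=s-\alpha(1+s)-s\sqrt{\beta+(1-\beta)s^2}>0.$$
Let $Z$ take the values $1$ and $-s$ with probabilities $s/(1+s)$ and $1/(1+s)$. Let $\mathcal U_0$ denote $\mathcal U$ with $\varepsilon=0$, and let $|m|\le1$ and $0\le v\le1$. Since $\mathcal U_0$ is non-decreasing in $m$,
$$(1+s)\,\mathbb E[\mathcal U_0(m,v,Z)]\le\frac1{\sqrt{\beta v+(1-\beta)s^2}}\Biggl(s\sqrt{\frac{\beta v+(1-\beta)s^2}{\beta v+1-\beta}}+\alpha-(1-\alpha)s\Biggr)\le-\delta.$$
Here we used that the bracket increases in $v$ and equals $-\delta$ at $v=1$, and that the prefactor is at least one.

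As $\Lambda\to\infty$, we have $\mathcal U(\Lambda m,\Lambda^2v,\Lambda Z)\to\mathcal U_0(m,v,Z)$, uniformly in these $m$ and $v$. So for a large $\Lambda$ the variable $\Lambda Z$ satisfies the required inequality. Finally, we mix its law with a small multiple of a centred law with support $[-s\Lambda,\Lambda]$. Since $\mathcal U$ is bounded on compact sets, the inequality persists with a smaller $c$. ∎

### 6.2 The critical momentum

The rule (6) takes the larger learning rate when the expected step reduces the distance to a moving target. This idea goes back to Blackwell's approachability strategy [1].

**Theorem 6.2 (Critical momentum for predictable learning rates).** *Let $d\in\mathbb N$, $M=1$ and $\ell(\theta,x)=\frac12\|\theta-x\|^2$, and let $\vartheta=\mathbb E[X_1]$ denote the minimizer of $f$.*

*(i) Let $\alpha\ge\alpha_*(\beta)$ and $a<b$. Assume that $X_1$ takes values in $[a,b]^d$ and that the support of its law contains all corners of this cube. Then, for every $\Theta_0$, the predictable rule (6) gives*
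$$\|\Theta_n-\bar X_n\|=O(n^{-2/3})\qquad\text{almost surely.}$$
*In particular, $\Theta_n\to\vartheta$ almost surely, and $\sqrt n(\Theta_n-\vartheta)$ converges in law to $\mathcal N(0,\operatorname{Cov}(X_1))$.*

*(ii) Let $\alpha<\alpha_*(\beta)$. Then there exist $a<b$ and a data distribution with support $[a,b]^d$ such that, for every $\Theta_0$ and all predictable learning rates $\gamma_n\ge0$,*
$$\mathbb P\Bigl(\sup_n\gamma_n<\infty,\ \ \sum_n\gamma_n=\infty,\ \ \Theta_n\to\vartheta\Bigr)=0.$$

*Proof of Theorem 6.2.* Write $\bar u_n=\mathbb E[U_n\mid\mathcal F_{n-1}]$, which is the integral of $u_n$ against the data distribution. We prove item (i) in Steps 1–3 and item (ii) in Step 4. For item (i) put
$$\nu_n=n^{-3/4},\qquad E_n=\Theta_n-\bar X_n,\qquad\xi_n=E_n/\|E_n\|,$$
with $\xi_n=\mathbf e_1$ if $E_n=0$.

**Step 1: boundedness and consistency.** Since $\gamma_n\le1$, Lemma 2.2 gives
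$$\hat m_{n,i}\ge\Theta_{n-1,i}-b-B\sum_{k\ge0}k\alpha^k.$$
So a coordinate which exceeds a certain constant cannot increase in the next step. The same argument applies from below. Hence $\Theta_n$, $m_n$ and $v_n$ are bounded by a deterministic constant.

The functions $u_n$ are therefore uniformly bounded and, because $\varepsilon>0$, uniformly Lipschitz on $[a,b]^d$. By the Arzelà–Ascoli theorem, the strong law of large numbers holds uniformly over such a class. Thus $\hat u_n-\bar u_n\to0$ almost surely.

**Step 2: favourable states occur regularly.** We show that there are $K\in\mathbb N$ and $c_0>0$ such that, almost surely for all large $n$,
$$\mathbb E\bigl[\langle\xi_n,\bar u_{n+K}\rangle_+\,\big|\,\mathcal F_n\bigr]\ge c_0.\tag{18}$$

Let $R$ bound all $\|E_n\|$. For $\varsigma\in\{-1,1\}^d$, let $x^\varsigma$ be the corner with $x^\varsigma_i=a$ if $\varsigma_i=1$ and $x^\varsigma_i=b$ otherwise. Let $\mathcal C_\varsigma$ be the set of all $\theta$ with $\|\theta-\vartheta\|\le R$ and $\varsigma_i(\theta_i-\vartheta_i)\ge0$ for every $i$.

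Note that $a<\vartheta_i<b$ and $\mathcal U(-m,v,-y)=-\mathcal U(m,v,y)$. Lemma 6.1(i) and compactness therefore give $c>0$ such that, for all $\varsigma$, all $\theta\in\mathcal C_\varsigma$ and all $i$,
$$\varsigma_i\,\mathbb E\bigl[\mathcal U(w_i,w_i^2,\theta_i-X_{1,(i)})\bigr]\ge2c,\qquad\text{where }w=\theta-x^\varsigma.$$
Here $X_{1,(i)}$ is the $i$-th coordinate of $X_1$.

Suppose that $\Theta_n,\dots,\Theta_{n+K-1}$ are within $\eta$ of a point $\theta\in\mathcal C_\varsigma$, and that $X_{n+1},\dots,X_{n+K-1}$ are within $\eta$ of $x^\varsigma$. Then $(m_{n+K-1},v_{n+K-1})$ is within $O(\eta+\alpha^{K-1}+\beta^{K-1})$ of $(w,w^2)$. By uniform continuity we can fix $K$ and $\eta$ such that this implies $\varsigma_i\bar u_{n+K,i}\ge c$ for all $i$.

We apply this with $\theta=\vartheta+E_n$ and with signs such that $\varsigma_i\xi_{n,i}\ge0$. We have $\Theta_n-\theta=\bar X_n-\vartheta\to0$ almost surely, and the steps tend to zero. So for large $n$ the condition on the iterates holds whatever the next data are. The condition on the data has conditional probability at least $\min_\varsigma\mathbb P(\|X_1-x^\varsigma\|\le\eta)^{K-1}>0$, and it implies $\langle\xi_n,\bar u_{n+K}\rangle\ge c$. This proves (18).

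**Step 3: tracking the sample mean.** Let $L_n=\lceil n^{1/24}\rceil$, and put
$$H_j=\langle\xi_{j-K},\bar u_j\rangle_+,\qquad Z_j=\frac{\gamma_j}{\nu_j}\langle\xi_{j-1},U_j-\bar u_j\rangle.$$
The $Z_j$ are bounded martingale differences. The same is true of $H_j-\mathbb E[H_j\mid\mathcal F_{j-K}]$ along each residue class modulo $K$. The Azuma–Hoeffding inequality, the Borel–Cantelli lemma and (18) show that, almost surely,
$$\frac1{L_n}\sum_{j=n+1}^{n+L_n}Z_j\to0\qquad\text{and}\qquad\liminf_n\frac1{L_n}\sum_{j=n+1}^{n+L_n}H_j\ge c_0.\tag{19}$$

Fix a sample path on which (19) holds and $\hat u_n-\bar u_n\to0$. Let $n$ be large, and assume $\|E_n\|\ge n^{-2/3}$. For $n-K\le j\le n+L_n$ we have
$$\|E_j-E_n\|=O(L_n\nu_n)=o(n^{-2/3}),$$
and hence $\xi_j-\xi_n=o(1)$.

We use $\|x+h\|\le\|x\|+\langle x,h\rangle/\|x\|+\|h\|^2/(2\|x\|)$ and $\bar X_j-\bar X_{j-1}=O(1/j)$. Uniformly for $n<j\le n+L_n$, these give
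$$\|E_j\|\le\|E_{j-1}\|-\gamma_j\langle\xi_{j-1},\bar u_j\rangle-\nu_jZ_j+o(\nu_n).$$
By (6), we also have
$$\gamma_j\langle\xi_{j-1},\bar u_j\rangle\ge\nu_j\langle\xi_{j-1},\bar u_j\rangle_+-\nu_j\|\hat u_j-\bar u_j\|-B/j=\nu_nH_j+o(\nu_n).$$
Summing over $j$ and using (19), we conclude that for all large $n$
$$\|E_n\|\ge n^{-2/3}\quad\Longrightarrow\quad\|E_{n+L_n}\|\le\|E_n\|-\tfrac12c_0L_n\nu_n.\tag{20}$$

Consider the times $n_{k+1}=n_k+L_{n_k}$, starting from a large $n_0$. Since $\sum_kL_{n_k}\nu_{n_k}=\infty$, (20) forces $\|E_{n_k}\|\le2n_k^{-2/3}$ for some $k$.

This bound is inherited by $k+1$. If $\|E_{n_k}\|\ge n_k^{-2/3}$, this follows from (20), because $n^{-2/3}-(n+L_n)^{-2/3}=o(L_n\nu_n)$. In the opposite case it follows because $E$ moves by $o(n_k^{-2/3})$ during the block. The latter estimate also covers the times between $n_k$ and $n_{k+1}$. Hence $\|E_n\|=O(n^{-2/3})$. The other assertions of item (i) follow from the strong law and the central limit theorem for $\bar X_n$.

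**Step 4: proof of item (ii).** Take $Y$, $\Lambda$ and $c$ from Lemma 6.1(ii). Let the coordinates of $X_1$ be independent copies of $-Y$, so that $\vartheta=0$.

On the event $\{\Theta_n\to0\}$ we have $G_n=-X_n+o(1)$. Thus the distance from $(m_{n,1},v_{n,1})$ to $[-\Lambda,\Lambda]\times[0,\Lambda^2]$ tends to zero. Lemma 6.1(ii) and uniform continuity give $\limsup_n\bar u_{n,1}\le-c$ on this event.

For $R\in\mathbb N$ consider the martingale
$$\sum_{k\le n}\min\{\gamma_k,R\}\,(U_{k,1}-\bar u_{k,1}).$$
Its predictable quadratic variation is at most $B^2R\sum_{k\le n}\gamma_k$. By the strong law for square integrable martingales, it is $o(\sum_{k\le n}\gamma_k)$ almost surely on $\{\sum_k\gamma_k=\infty\}$.

Consequently, almost surely on the event in item (ii),
$$\Theta_{n,1}-\Theta_{0,1}\ge(c-o(1))\sum_{k\le n}\gamma_k\longrightarrow\infty.$$
This contradicts $\Theta_n\to0$, so the event has probability zero. ∎

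## References

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6 (1956).

[2] D. Broomhead, J. Montaldi, and N. Sidorov. Golden gaskets: variations on the Sierpiński sieve. *Nonlinearity* 17 (2004).

[3] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Trans. Mach. Learn. Res.* (2022).

[4] S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. Preprint, 2025.

[5] S. Dereich, R. Graeber, and A. Jentzen. Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100.

[6] S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[7] S. Dereich, A. Jentzen, and A. Riekert. Learning rate adaptive stochastic gradient descent optimization methods: numerical simulations for deep learning methods for partial differential equations and convergence analyses. arXiv:2406.14340.

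[8] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23 (2013).

[9] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.* 30 (2020).

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.* 25 (2015).

[11] S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.

[12] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8 (1941).

[13] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML* (2019).

[14] D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR* (2015).

[15] K. Liang, L. Chen, B. Liu, and Q. Liu. Cautious optimizers: improving training with one line of code. arXiv:2411.16085.

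[16] C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.* 30 (2020).

[17] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR* (2018).

[18] F. Stollenwerk and T. Stollenwerk. Better embeddings with coupled Adam. arXiv:2502.08441.

[19] N. Surjanovic, A. Bouchard-Côté, and T. Campbell. AutoSGD: automatic learning rate selection for stochastic gradient descent. arXiv:2505.21651.

[20] S. Taniguchi et al. ADOPT: modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS* (2024).

[21] R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607.

[22] M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS* (2018).

[23] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS* (2022).
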